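\documentclass[aip,preprint]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}

\begin{document}

\title{The limits of thermal exploration in sequential decision-making: Optimal cooling of softmax bandits with Gaussian arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A bandit player who draws arms from a Boltzmann distribution over upper confidence bounds can be misled for a long time by one poor reward from the best arm.
Li and Yeung described this trap in the limit of zero temperature and small noise.
We determine how much a positive temperature can do against it, for any fixed set of Gaussian arms with a unique best arm, as the horizon $T$ grows.
Let $\Delta$ be the smallest gap, $\sigma^2$ the variance of the best arm and $c$ the coefficient of the confidence bonus.
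By a cooling schedule we mean a deterministic, positive, nondecreasing sequence of inverse temperatures, which may be tuned to the arms but not to the horizon.
For $c=0$, every cooling schedule has expected regret at least $T\exp[-(2^{-1/3}+o(1))(\Delta\log T/\sigma)^{2/3}]$ for infinitely many $T$.
For $0<c<\sqrt2\sigma$, no cooling schedule lowers the regret exponent $1-c^2/(2\sigma^2)$, and the largest gain over zero temperature that can be sustained at all large $T$ is a factor of order $\exp(2\Delta\sqrt{\log T}/c)$.
In both cases we find the optimal regret up to a factor $1+o(1)$, give a schedule that attains it, and show that the best constant temperature for a known horizon does exactly as well to this accuracy.
The proofs rest on exact asymptotics for the trapping probability at fixed noise strength.
\end{abstract}

\maketitle

\begin{quotation}
A learner who is disappointed by the first trial of a good option may never try it again.
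A familiar remedy is to make every choice slightly random, and to reduce the randomness with experience, much as a material is annealed.
Fast cooling preserves wrong first impressions, whereas slow cooling wastes trials on options already known to be poor.
We find the best long-run compromise when the outcomes are Gaussian.
Without a separate bonus for uncertainty, even the best predetermined cooling cannot make the average loss per decision decay like a power of time.
\end{quotation}

\section{Introduction}

Anyone who learns by trial and error receives information only about the options that are actually tried. An overrated option is therefore corrected quickly, while an underrated one can stay underrated for a long time. The multi-armed bandit (MAB) model isolates this asymmetry. A player repeatedly pulls one of $K$ arms with unknown mean rewards, and is judged by the regret, that is, the reward lost relative to the best arm. Two standard devices bring neglected arms back into play. The upper confidence bound (UCB) algorithm adds a bonus to the estimates of rarely pulled arms~\cite{Auer}. The softmax, or Boltzmann, algorithm selects arms at random, with a temperature that sets the amount of randomness~\cite{Sutton}.

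Both devices can fail through early bad luck. For UCB algorithms, Audibert, Munos and Szepesv\'ari~\cite{Audibert} obtained polynomial bounds on the regret tail. Salomon, Audibert and El Alaoui~\cite{Salomon} found the power law of the expected regret for bounded rewards when the bonus is too small. Fan and Glynn~\cite{Fan} determined tail exponents, attributed them to underestimation of the best arm, and showed that an underestimated Gaussian variance leads to polynomial regret; see Ref.~\cite{Panda} for tail exponents with more general rewards. Li and Yeung~\cite{Li} combined the two devices into one stochastic dynamical system, a softmax over UCB indices with Gaussian arms, and studied it with a path integral. At zero temperature, small noise and short times, they found that the regret distribution has several branches. On the unlucky branches, the dominant trajectories begin with one poor reward from each of the better arms. They also showed that a larger bonus suppresses these trajectories at the cost of a larger typical regret. Their limit removes the other control parameter of the model, and one may ask how far its performance can be improved by keeping the temperature positive.

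The closest earlier result on this question is due to Cesa-Bianchi, Gentile, Lugosi and Neu~\cite{CB}, for the softmax algorithm without a bonus. They showed that an inverse temperature of order $o(\log t)$ gives more than logarithmic regret even if the means are known, and that one exceeding $2\log t$ gives linear regret on a particular pair of bounded arms. These statements rule out logarithmic regret for two classes of schedules, but do not identify the best regret that cooling can achieve. Better guarantees have been obtained by modifying the algorithm~\cite{CB,Gupta,Bian} or by passing to Bayesian problems with many arms~\cite{Overman}.

In this study, we solve the optimal cooling problem for the model of Ref.~\cite{Li} at fixed noise and long times, whenever the bonus alone is too small to prevent polynomial regret. The main result, Theorem~\ref{thm:main}, is a lower bound for all cooling schedules on every Gaussian instance with a unique best arm, together with a schedule that matches it including the prefactor. Along the way, Theorem~\ref{thm:tail} gives the probability of a linear regret up to a factor $1+o(1)$ on the first unlucky branch, and up to constants on the others. For Gaussian UCB this refines the logarithmic asymptotics of Ref.~\cite{Fan}.

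Three ingredients are borrowed. The opposition between slow and fast cooling, and the summation of escape probabilities after an unlucky start, come from Ref.~\cite{CB}. The interpretation of $(\log t)/\beta$ as the depth of a trap that can be left by time $t$ is familiar from simulated annealing~\cite{Hajek}. Bounding the pulls of one arm through its odds against another follows Agrawal and Goyal~\cite{Agrawal}.

\section{The Model}

\subsection{Problem Formulation}

There are $K\ge2$ arms. The $n$th pull of arm $k$ returns $x_{k,n}\sim\mathcal N(\mu_k,\sigma_k^2)$, where $\sigma_k>0$ and all rewards are independent. We label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, and write
\begin{equation}
\Delta_k=\mu_1-\mu_k,\qquad \Delta=\Delta_2,\qquad \sigma=\sigma_1,\qquad \kappa=\#\{k:\Delta_k=\Delta\}.
\end{equation}
The player first pulls every arm once. Our time variable counts these $K$ pulls, so it exceeds that of Ref.~\cite{Li} by $K$. Let $n_k^t$ be the number of pulls of arm $k$ among the first $t$, and let $\hat\mu_k(n)$ be the average of its first $n$ rewards. The regret and its expectation are
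\begin{equation}
r_T=T\mu_1-\sum_k n_k^T\hat\mu_k(n_k^T),\qquad R_T=\EE r_T=\sum_k\Delta_k\EE n_k^T .
\end{equation}

\subsection{Softmax-UCB Algorithm and Cooling Schedules}

After $t\ge K$ pulls, the next arm is $k$ with probability
\begin{equation}\label{eq:policy}
p_k^t=\frac{e^{\beta_tB_k^t}}{\sum_i e^{\beta_tB_i^t}},\qquad
B_k^t=\hat\mu_k(n_k^t)+\frac{b_t}{\sqrt{n_k^t}},\qquad b_t=c\sqrt{\log t},
\end{equation}
where $c\ge0$. A \emph{cooling schedule} is a deterministic sequence $0<\beta_K\le\beta_{K+1}\le\cdots$ of finite numbers. It may depend on $c$ and on all the means and variances, but not on the horizon. We also consider constant inverse temperatures $\beta_t\equiv\beta$, as in Ref.~\cite{Li}, and we allow these to depend on the horizon. The case $c=0$ is the ordinary softmax algorithm, and $\beta=\infty$ is the UCB algorithm. The results involve the dimensionless parameters
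\begin{equation}
d=\frac{\Delta}{\sigma},\qquad \rho_j=\sum_{i=1}^j\frac{c^2}{2\sigma_i^2},\qquad \rho=\rho_1 .
\end{equation}

Throughout, the arms and $c$ are fixed, $T\to\infty$, and $L=\log T$. We write $u\sim v$ if $u/v\to1$, and call a quantity \emph{negligible} if it decays faster than every power of $T$. The upper tail $Q$ of the standard normal distribution satisfies
\begin{equation}\label{eq:Q}
Q(z)\sim\frac{e^{-z^2/2}}{\sqrt{2\pi}\,z}\quad(z\to\infty),\qquad
Q(z+u)\le e^{-zu}Q(z)\quad(z,u\ge0).
\end{equation}
In particular, $Q(z+u)\sim Q(z)$ when $z\to\infty$ and $zu\to0$.

\section{Trapping Analysis}\label{sec:analysis}

In this section $(\beta_t)$ is deterministic, positive, finite and nondecreasing, but may depend on $T$. Each lemma holds along any sequence of horizons, schedules and times that satisfies its hypotheses. Its conclusion is therefore uniform over any family on which the hypotheses hold uniformly.

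\subsection{Separating Reward Noise from Selection Noise}

Put $M=\lceil L^6\rceil$ and $\eta=L^{-2}$. We call arm $k$ \emph{mature} at time $t$ if $n_k^t\ge M$. Let $G$ be the event that $|\hat\mu_k(n)-\mu_k|\le\eta/2$ for all $k$ and all $n\ge M$. Its complement has probability at most $\sum_k\sum_{n\ge M}2e^{-n\eta^2/(8\sigma_k^2)}$, which is negligible. Since $b_T/\sqrt M\le\eta/2$ for large $T$,
\begin{equation}\label{eq:mature}
|B_k^t-\mu_k|\le\eta\quad\text{on $G$, whenever $t\le T$ and arm $k$ is mature.}
\end{equation}

We write $\EE'$ for the expectation conditional on the whole reward array $(x_{k,n})$. Under this conditioning the arms are still selected with the probabilities in Eq.~\eqref{eq:policy}. An arm is pulled at most $M$ times while it is immature, so
\begin{equation}\label{eq:count}
\EE'\sum_t p_k^t\,\II(n_k^t<M)\le M .
\end{equation}

\subsection{Lifetime of a Trap}

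Define
\begin{equation}
h_s=\frac{\log s}{\beta_s},\qquad H_s=b_s+h_s .
\end{equation}
Roughly speaking, an arm whose only reward lies more than $H_s$ below the mean of the arm in use is ignored until time $s$. For an index $j<K$ with $\mu_j>\mu_{j+1}$, the probability that each of the $j$ best arms starts this far below $\mu_{j+1}$ is
\begin{equation}\label{eq:Pi}
\Pi_j(s)=\prod_{i=1}^jQ\Big(\frac{\mu_i-\mu_{j+1}+H_s}{\sigma_i}\Big).
\end{equation}
The next two lemmas make this picture exact. Their proofs are in Appendix~\ref{app:trap}.

Fix $\epsilon\in(0,1)$. We call $s=s(T)$ \emph{regular} if
\begin{equation}
T^\epsilon\le s\le T,\qquad h_s=O(L^{1/3}),\qquad H_s\to\infty .
\end{equation}
At a regular time, $1/\beta_s=O(L^{-2/3})$ and $H_s=O(\sqrt L)$. Hence $\Pi_j(s)\ge T^{-O(1)}$, and negligible terms can be absorbed into it.

\begin{lemma}[Escape]\label{lem:escape}
If $\mu_j>\mu_{j+1}$ and $s$ is regular, the probability that arms $1,\dots,j$ are all immature at time $s$ is at most $(1+o(1))\Pi_j(s)$.
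\end{lemma}

The converse must apply to irregular schedules as well, so we state it for a general depth $h$.

\begin{lemma}[Survival]\label{lem:survive}
Let $\mu_j>\mu_{j+1}$ and $t_0=\exp(L^{9/10})$. Let $0<h=O(L^{1/3})$ be such that $H=b_T+h\to\infty$, and suppose that
\begin{equation}\label{eq:floor}
\beta_t\ge\frac{\log t}{h}\quad\text{for }t_0\le t<T,\qquad
\min_{K\le t<t_0}\frac{\beta_tH}{\log t}\to\infty .
\end{equation}
Then
\[
\PP(n_1^T=\dots=n_j^T=1)\ge(1-o(1))\prod_{i=1}^jQ\Big(\frac{\mu_i-\mu_{j+1}+H}{\sigma_i}\Big).
\]
\end{lemma}

Two consequences for a constant $\beta$ will be needed. Suppose that $T$ is regular. Then all $s\in[T^\epsilon,T]$ are uniformly regular, because $H_s\ge\epsilon H_T$. Condition~\eqref{eq:floor} holds at horizon $s$ with $h=h_s$, since the minimum in it is at least $(\log s)^{1/10}$. Therefore, uniformly in this range,
\begin{equation}\label{eq:constsurvive}
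\PP(n_1^s=\dots=n_j^s=1)\ge(1-o(1))\Pi_j(s).
\end{equation}
Next, regard the argument of the $i$th factor in Eq.~\eqref{eq:Pi} as a function $z_i(u)$ of $u=\log s$. Then
\[
\sigma_i^2z_i(u)z_i'(u)=\big(c\sqrt u+O(L^{1/3})\big)\Big(\frac{c}{2\sqrt u}+O(L^{-2/3})\Big)=\frac{c^2}{2}+o(1).
\]
Since $-(\log Q)'(z)\sim z$, integration in $u$ gives, again uniformly,
\begin{equation}\label{eq:scaling}
\Pi_j(s)=\Pi_j(T)\,(s/T)^{-\rho_j+o(1)} .
\end{equation}

\subsection{Thermal Errors and the Expected Regret}

A player who is not trapped still selects a second-best arm with probability about $\kappa e^{-\beta\Delta}$. Adding the two sources of error leads to the function
\begin{equation}\label{eq:Psi}
\Psi_s(\beta)=\kappa e^{-\beta\Delta}+Q\Big(\frac{\Delta+b_s+(\log s)/\beta}{\sigma}\Big).
\end{equation}

\begin{lemma}\label{lem:upper}
If the times $s\in[T^\epsilon,T]$ are uniformly regular, then
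\[
R_T\le(1+o(1))\,\Delta\sum_{T^\epsilon\le s<T}\Psi_s(\beta_s)+O(T^\epsilon).
\]
\end{lemma}

\begin{proof}
The first $\lceil T^\epsilon\rceil$ pulls, the pulls of immature arms and the complement of $G$ together contribute $O(T^\epsilon)$. It remains to bound the expectation on $G$ of $\sum_k\Delta_kp_k^s\,\II(n_k^s\ge M)$. There are three cases.

If arm 1 is mature, Eq.~\eqref{eq:mature} bounds the sum by $\sum_{k\ge2}\Delta_ke^{-\beta_s(\Delta_k-2\eta)}$. Since $\beta_s\to\infty$, this is $(1+o(1))\kappa\Delta e^{-\beta_s\Delta}$ when $\beta_s\le L^{3/2}$. Otherwise it is negligible.

If arm 1 is immature and some arm of gap $\Delta$ is mature, every mature arm of larger gap has selection probability $o(1)$. The sum is then at most $\Delta+o(1)$. By Lemma~\ref{lem:escape}, this case has probability at most $(1+o(1))\Pi_1(s)$.

In the remaining case, arms $1,\dots,\kappa+1$ are all immature. This is impossible if $\kappa+1=K$, because $s>KM$. Otherwise its probability is at most $(1+o(1))\Pi_{\kappa+1}(s)=o(\Pi_1(s))$, and the sum is at most $\Delta_K$.
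\end{proof}

In the opposite direction, monotonicity of the schedule lets us bound all earlier thermal errors in terms of the final temperature.

\begin{lemma}\label{lem:lower}
Suppose that $R_T=o(T)$, and that either $c>0$ or $\beta_T=o(L)$. Then
\begin{equation}\label{eq:lower}
R_T\ge(1-o(1))\,\kappa\Delta Te^{-\beta_T(\Delta+2\eta)}+\Delta\sum_{s=K+1}^T\PP(n_1^s=1).
\end{equation}
The second term alone is a lower bound without either assumption.
\end{lemma}

\begin{proof}
If $s>K$ and $n_1^s=1$, then pull $s$ is suboptimal and is made while arm 1 is immature. This gives the second term. Put $w=e^{-\beta_T(\Delta+2\eta)}$ and fix $k$ with $\Delta_k=\Delta$. It suffices to show that, on average, arm $k$ is pulled at least $(1-o(1))Tw$ times while arm 1 is mature.

Set $v=0$ if $c>0$, and $v=L/(2\beta_T)$ if $c=0$. Let $F$ be the event that $G$ holds and
\[
\hat\mu_k(n)+b_{\sqrt T}/\sqrt n\ge\mu_k-v\qquad\text{for all }n<M .
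\]
For $c>0$ the displayed condition fails with probability at most $MQ(c\sqrt{L/2}/\sigma_k)\to0$. For $c=0$ its failure probability also vanishes, because $v\to\infty$ and $\inf_n\hat\mu_k(n)$ is almost surely finite. Thus $\PP(F)\to1$.

Consider only the decisions at times $t\in[\sqrt T,T)$ at which arm 1 is mature. Let $U$ and $V$ count those that select arms 1 and $k$, respectively. Fix a reward array in $F$. If $c>0$, or if arm $k$ is mature, then $B_1^t-B_k^t\le\Delta+2\eta$ and hence $p_k^t\ge wp_1^t$. Otherwise,
\[
p_1^t\le e^{\beta_T(\Delta+\eta+v)}p_k^t\le T^{2/3}p_k^t .
\]
By Eq.~\eqref{eq:count}, times of the latter kind contribute at most $MT^{2/3}$ to $\EE'U$. Hence $\EE'V\ge w(\EE'U-MT^{2/3})$ on $F$, and
\[
\EE V\ge w\big(\EE U-T\,\PP(F^c)-MT^{2/3}\big).
\]
Finally, $U\ge n_1^T-M-\lceil\sqrt T\rceil$ and $\EE n_1^T\ge T-R_T/\Delta$, so $\EE U=(1-o(1))T$.
\end{proof}

\section{Results}

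The results for a constant inverse temperature include $\beta=\infty$. Indeed, the indices of different arms are almost surely distinct. For fixed $T$, the joint law of rewards and selections therefore converges in total variation to that of UCB as $\beta\to\infty$. We may thus replace $\beta=\infty$ by a finite $\beta(T)\ge L^2$ with negligible error, and by Eq.~\eqref{eq:Q} this changes $\Pi_j$ only by a factor $1+o(1)$.

\subsection{The Regret Tail and Its Dominant Trajectories}

\begin{theorem}\label{thm:tail}
Let $c\ge0$. Let the inverse temperature be a constant $\beta=\beta(T)\in(0,\infty]$ with $L/\beta=O(L^{1/3})$ and $c\sqrt L+L/\beta\to\infty$. Fix $j<K$ and $x$ with $\Delta_j<x<\Delta_{j+1}$. Then
\begin{equation}\label{eq:tail}
\Big(\frac{\Delta_{j+1}}{x}\Big)^{\rho_j}-o(1)\le\frac{\PP(r_T>xT)}{\Pi_j(T)}\le\Big(\frac{\Delta_{j+1}-\Delta_j}{x-\Delta_j}\Big)^{\rho_j}+o(1).
\end{equation}
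In particular, for $0<x<\Delta$,
\begin{equation}\label{eq:tail1}
\PP(r_T>xT)\sim\Big(\frac{\Delta}{x}\Big)^{\rho}Q\Big(\frac{\Delta+c\sqrt L+L/\beta}{\sigma}\Big).
\end{equation}
For such $x$, conditionally on $r_T>xT$, the probability that the best arm has been pulled only once by time $\lfloor xT/\Delta\rfloor$ tends to one.
\end{theorem}

\begin{proof}
The difference $Z=r_T-\sum_k\Delta_kn_k^T$ is a sum of $T$ conditionally centered Gaussian increments of bounded variance. Hence $\PP(|Z|>\zeta T)$ is negligible for every fixed $\zeta>0$.

For the lower bound, take $\zeta$ small and $s=\lceil(x+2\zeta)T/\Delta_{j+1}\rceil\le T$. If $n_1^s=\dots=n_j^s=1$ and $|Z|\le\zeta T$, then $r_T\ge(s-K)\Delta_{j+1}-\zeta T>xT$ for large $T$. Apply Eqs.~\eqref{eq:constsurvive} and~\eqref{eq:scaling}, and let $\zeta\to0$.

For the upper bound, fix $0<\zeta<\theta<(x-\Delta_j)/(\Delta_{j+1}-\Delta_j)$. Let $j'$ be the last index with $\mu_{j'}=\mu_{j+1}$. Call a pull \emph{thermal} if it selects a mature arm while an arm of strictly larger mean is mature. Given a reward array in $G$, each pull is thermal with conditional probability $o(1)$, because $\beta\to\infty$. The probability of more than $\zeta T$ thermal pulls is therefore negligible.

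Suppose that there are at most $\zeta T$ thermal pulls and that $|Z|\le\zeta T$. Suppose also that one of the arms $1,\dots,j'$ is mature at time $\lceil\zeta T\rceil$, and one of the arms $1,\dots,j$ at time $\lceil\theta T\rceil$. Set aside the first $\lceil\zeta T\rceil$ pulls, the thermal pulls and the at most $KM$ pulls of immature arms. Every other pull has gap at most $\Delta_{j+1}$, and at most $\Delta_j$ after time $\lceil\theta T\rceil$. Hence
\[
r_T/T\le\theta\Delta_{j+1}+(1-\theta)\Delta_j+(2\Delta_K+1)\zeta+o(1),
\]
which is less than $x$ if $\zeta$ is small enough. Lemma~\ref{lem:escape} now gives
\[
\PP(r_T>xT)\le(1+o(1))\big[\Pi_j(\lceil\theta T\rceil)+\Pi_{j'}(\lceil\zeta T\rceil)\big].
\]
The last term is absent if $j'=K$, since some arm must then be mature. Otherwise it is $O(\Pi_{j'}(T))=o(\Pi_j(T))$. Using Eq.~\eqref{eq:scaling} and letting $\theta$ increase to its upper limit proves Eq.~\eqref{eq:tail}.

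For $j=1$ the two bounds coincide. The event used for the lower bound then carries a fraction at least $(1+2\zeta/x)^{-\rho}-o(1)$ of $\PP(r_T>xT)$, and on it $n_1^{\lfloor xT/\Delta\rfloor}=1$. Letting $\zeta\to0$ proves the last assertion.
\end{proof}

At long times, then, the single unlucky reward found in Ref.~\cite{Li} dominates the first unlucky branch at every fixed noise strength. Within the range of the theorem, temperature enters only by increasing the required depth of that reward by $L/\beta$.

\subsection{Optimal Cooling}

Assume from now on that $0\le c<\sqrt2\sigma$, that is, $0\le\rho<1$. We define a function $f$ and a schedule $\beta^*$ as follows. For $c=0$, put $\lambda=(2d\log t)^{1/3}$ and
\begin{align}
f(t)&=3\Big(\frac{\kappa^2}{4\sqrt{2\pi}\,\lambda}\Big)^{1/3}\exp\Big(-\frac{\lambda^2}{2}-\frac{d\lambda}{3}-\frac{d^2}{6}\Big),\label{eq:f0}\\
\beta_t^*&=\frac1\Delta\max\Big\{1,\ \log\frac{3\kappa}{2f(t)}\Big\}.
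\end{align}
For $c>0$, put $D=d(1+1/\rho)$, $y(u)=\rho u+D\sqrt{2\rho u}$ and
\begin{align}
f(t)&=\frac{1}{\sqrt{4\pi\rho\log t}}\exp\Big(-y(\log t)-\frac{D^2}{2}+\frac{2dD}{\rho}\Big),\label{eq:f1}\\
\beta_t^*&=\frac{y(\log t)+(\log t)^{1/4}}{\Delta}.
\end{align}
In both cases $\beta^*$ is a cooling schedule. Set
\begin{equation}
R_T^*=\frac{\Delta\,Tf(T)}{1-\rho}.
\end{equation}
Since $f(uT)/f(T)\to u^{-\rho}$ for every $u>0$, Karamata's theorem on sums of regularly varying functions~\cite{BGT} gives $\Delta\sum_{t=K}^Tf(t)\sim R_T^*$.

\begin{theorem}\label{thm:main}
Fix Gaussian arms with a unique best arm, and let $0\le c<\sqrt2\sigma$.
\begin{enumerate}
\item[(a)] Every cooling schedule satisfies $\limsup_{T\to\infty}R_T/R_T^*\ge1$.
\item[(b)] The cooling schedule $\beta^*$ satisfies $R_T\le(1+o(1))R_T^*$.
\item[(c)] If $R_T(\beta)$ is the expected regret at constant inverse temperature $\beta$, then $\inf_{0<\beta\le\infty}R_T(\beta)\sim R_T^*$.
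\end{enumerate}
\end{theorem}

The proof uses three properties of $\Psi$, which are derived in Appendix~\ref{app:min}:
\begin{align}
\Psi_T(\beta_T^*)&\sim f(T),\label{eq:P1}\\
\inf_{\beta>0}\Psi_T(\beta)&\sim f(T)\quad\text{if }c=0,\label{eq:P2}\\
Q\Big(\frac{\Delta+b_T+L/\beta}{\sigma}\Big)&\sim f(T)\quad\text{if $c>0$ and }\beta\Delta=y(L)+o(\sqrt L).\label{eq:P3}
\end{align}

\begin{proof}
\emph{Upper bounds.} Take $\epsilon=(1-\rho)/2$, so that $T^\epsilon=o(R_T^*)$. The times in $[T^\epsilon,T]$ are uniformly regular, both for the schedule $\beta^*$ and for the constant $\beta=\beta_T^*$. For the schedule, Lemma~\ref{lem:upper} and Eq.~\eqref{eq:P1} give (b). For the constant, Lemma~\ref{lem:upper} and Eq.~\eqref{eq:scaling} give
\[
R_T(\beta_T^*)\le(1+o(1))\frac{\Delta T\,\Psi_T(\beta_T^*)}{1-\rho}\sim R_T^* .
\]

\emph{Reduction for the lower bounds.} To prove (a), we may assume that $R_T\le R_T^*$ for all large $T$, since otherwise there is nothing to show. To prove (c), take any sequence of finite constants $\beta(T)$ and restrict attention to the horizons at which $R_T\le R_T^*$. In both settings $R_T=o(T)$. We first show that small regret forces a low temperature, and then that a low temperature lets traps survive.

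\emph{Lower bounds for $c>0$.} By Lemma~\ref{lem:lower},
\[
e^{-\beta_T(\Delta+2\eta)}=O(f(T))=o(e^{-y(L)}).
\]
Since $\eta y(L)\to0$, it follows that $\beta_T\Delta\ge y(L)-1$ for large $T$. In setting (a) this holds at every large time. In setting (c) it extends to earlier times because $\beta$ is constant and $y$ is increasing. Thus in both settings there are constants $t_1$ and $\alpha>0$, independent of $T$, such that
\[
\beta_t\Delta\ge y(\log t)-1\quad(t_1\le t\le T),\qquad \beta_t\ge\alpha\log t\quad(K\le t\le T).
\]
For the finitely many $t<t_1$ in setting (a), we have used $\beta_K>0$.

Apply Lemma~\ref{lem:survive} at a horizon $s\le T$ with $h=\Delta\log s/(y(\log s)-1)$. The first condition in Eq.~\eqref{eq:floor} holds because $(y(u)-1)/u$ is decreasing for large $u$. The second holds because $\beta_t\ge\alpha\log t$ and $H\ge b_s\to\infty$. By Eq.~\eqref{eq:P3}, we obtain $\PP(n_1^s=1)\ge(1-o(1))f(s)$ as $s\to\infty$, uniformly in $T\ge s$. Summing in Eq.~\eqref{eq:lower} yields $R_T\ge(1-o(1))R_T^*$.

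\emph{Lower bounds for $c=0$.} Here
\begin{equation}\label{eq:rough}
R_T^*=T\exp\big[-(2^{-1/3}+o(1))(dL)^{2/3}\big].
\end{equation}
If $\beta_T=o(L^{2/3})$ along a subsequence, Lemma~\ref{lem:lower} would give $R_T\ge Te^{-o(L^{2/3})}$, contradicting $R_T\le R_T^*$. As before, in both settings there is therefore an $\alpha>0$ such that
\[
\beta_t\ge\alpha(\log t)^{2/3}\qquad(K\le t\le T).
\]
An arbitrary schedule may cool in jumps, so the depth $h_t$ need not be monotone. Define
\[
\bar h_T=\max_{K\le t\le T}h_t,\qquad h=\max\{\bar h_T,\ \sigma(dL)^{1/3}\}.
\]
Then $h=O(L^{1/3})$, and the first condition in Eq.~\eqref{eq:floor} holds by construction. For $t<t_0$ we have $\beta_th/\log t\ge\alpha L^{-3/10}h\to\infty$, which is the second. Lemma~\ref{lem:survive} gives
\begin{equation}\label{eq:record}
\sum_{s=K+1}^T\PP(n_1^s=1)\ge(T-K)\,\PP(n_1^T=1)\ge(1-o(1))\,T\,Q(d+h/\sigma).
\end{equation}
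If $h=\sigma(dL)^{1/3}$, the right-hand side is $T\exp[-(\frac12+o(1))(dL)^{2/3}]$. Since $\frac12<2^{-1/3}$, this contradicts $R_T\le R_T^*$ for large $T$. Hence $h=\bar h_T\ge\sigma(dL)^{1/3}$ for all large $T$ under consideration.

Call $T$ a \emph{record time} if $h_T=\bar h_T$. In setting (c) the horizon is always a record time. In setting (a) there are infinitely many record times, because $\bar h_T\to\infty$. At a large record time, $h=L/\beta_T$ and $\beta_T=O(L^{2/3})$. Both terms of Eq.~\eqref{eq:lower} are then controlled by the same temperature, and Eqs.~\eqref{eq:record} and~\eqref{eq:P2} give
\[
R_T\ge(1-o(1))\,\Delta T\,\Psi_T(\beta_T)\ge(1-o(1))R_T^* .
\]
This completes (a) and (c).
\end{proof}

\subsection{Gain over Zero Temperature}

For $c=0$, Eq.~\eqref{eq:rough} shows that no cooling schedule has regret $O(T^{1-\delta})$ for any $\delta>0$, on any Gaussian instance with a unique best arm. At the optimum, the thermal and trapping terms of $\Psi$ are asymptotically in the ratio $2:1$. For $c>0$ the trapping term dominates. The following corollary compares these optima with simpler choices.

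\begin{corollary}
\begin{enumerate}
\item[(i)] If $0<c<\sqrt2\sigma$, the expected regret of UCB satisfies
\[
R_T(\infty)\sim\frac{\Delta T}{1-\rho}\,Q\big(d+\sqrt{2\rho L}\big),\qquad
\frac{R_T(\infty)}{R_T^*}=\exp\Big(\frac{2\Delta}{c}\sqrt L+O(1)\Big).
\]
\item[(ii)] If $c=0$, the schedule $\beta_t=(\log t)^{2/3}$, which uses no knowledge of the arms, satisfies
\[
R_T\le T\exp\Big[-\Big(\min\Big\{\Delta,\frac1{2\sigma^2}\Big\}-o(1)\Big)L^{2/3}\Big].
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), the upper bound is Lemma~\ref{lem:upper} with $\epsilon=(1-\rho)/2$. The lower bound is the second term of Eq.~\eqref{eq:lower} together with Eq.~\eqref{eq:constsurvive}. Both sums are evaluated by Eq.~\eqref{eq:scaling}. The ratio follows from Eqs.~\eqref{eq:Q} and~\eqref{eq:f1}, since $(D-d)\sqrt{2\rho}=2\Delta/c$. For (ii), insert $h_s=(\log s)^{1/3}$ into Lemma~\ref{lem:upper} and use Eq.~\eqref{eq:Q}.
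\end{proof}

For example, the trajectories simulated in Ref.~\cite{Li} have $c=0.4$ and $\sigma=0.6$, so that $\rho=2/9$. If that system is run for a long time at zero temperature, its expected regret is $T^{7/9+o(1)}$. No cooling schedule, and no constant temperature tuned to the horizon, reduces the exponent $7/9$.

\section{Conclusion}

We have determined how far cooling can improve the softmax-UCB dynamics on Gaussian arms with a unique best arm, for $0\le c<\sqrt2\sigma$. An inverse temperature $\beta$ costs about $\kappa e^{-\beta\Delta}$ errors per step, and in return increases the depth needed for a lasting trap by $(\log T)/\beta$. Balancing these effects gives the optimal expected regret with its prefactor, and no irregular cooling schedule beats this balance at all large horizons. Without a confidence bonus, the optimal regret per step decays only as $\exp[-\Theta((\log T)^{2/3})]$. With a bonus that is too small, cooling gains an unbounded factor but leaves the power of $T$ unchanged.

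These are long-time results. The error terms in the proofs decay only like small powers of $\log T$, so the formulas are not intended for the short windows simulated in Ref.~\cite{Li}. The lower bound does not cover schedules that reheat, that respond to the observed rewards, or that both vary in time and depend on the horizon. For bounded rewards, a schedule of the last kind achieves logarithmic regret~\cite{CB}. Natural next questions are the crossover between the small-noise limit and the present one, and the form of the optimal schedule for non-Gaussian reward tails.

\appendix

\section{Details of the Trapping Analysis}\label{app:trap}

\subsection{Proof of Lemma~\ref{lem:escape}}

Put $s'=\lfloor s(1-1/L)\rfloor$ and $g=(\log s-9\log L)/\beta_s$, which is positive for large $T$. Call an arm $i\le j$ \emph{shallow} if
\[
\hat\mu_i(m)+b_{s'}/\sqrt m\ge\mu_{j+1}+\eta-g\qquad\text{for all }m\ge1 .
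\]
Fix a reward array in $G$ for which some arm $i\le j$ is shallow. Consider a time $t\in[s',s)$ at which arms $1,\dots,j$ are all immature. Every mature arm $k$ has $k>j$, so Eq.~\eqref{eq:mature} gives $B_k^t\le\mu_{j+1}+\eta\le B_i^t+g$. Since $\beta_t\le\beta_s$,
\[
p_k^t\le e^{\beta_sg}p_i^t=sL^{-9}p_i^t .
\]
The probability $q\ge p_i^t$ of selecting an immature arm thus satisfies $1-q\le KsL^{-9}q$. For large $T$ this gives $q\ge q_0:=L^9/(2Ks)$.

There are at most $KM$ pulls of immature arms in total. By coupling with independent trials, the conditional probability that arms $1,\dots,j$ all stay immature until time $s$ is at most $\PP(\mathrm{Bin}(s-s',q_0)\le KM)$. The binomial mean is at least $L^8/(2K)$, while $KM=O(L^6)$. Chernoff's bound makes this probability at most $e^{-L^8/(16K)}$, which is negligible.

It remains to bound the probability that no arm $i\le j$ is shallow. The $j$ events involved are independent. Put $v_i=\mu_i-\mu_{j+1}-\eta+g$, which is bounded away from zero, and $z_i=(v_i+b_{s'})/\sigma_i$. Regularity gives
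\[
\sigma_iz_i=\mu_i-\mu_{j+1}+H_s+O(L^{-2/3}\log L),
\]
so $z_i\to\infty$ and $z_i=O(\sqrt L)$. By a union bound and Eq.~\eqref{eq:Q}, arm $i$ fails to be shallow with probability at most
\[
\sum_{m\ge1}Q\Big(\frac{\sqrt m\,v_i+b_{s'}}{\sigma_i}\Big)\le Q(z_i)\sum_{m\ge1}e^{-z_i(\sqrt m-1)v_i/\sigma_i}=(1+o(1))Q(z_i),
\]
where the last step is dominated convergence. Since $\sqrt L\cdot L^{-2/3}\log L\to0$, the quantity $Q(z_i)$ is asymptotic to the $i$th factor of $\Pi_j(s)$. Multiplying over $i$ proves the lemma.

\subsection{Proof of Lemma~\ref{lem:survive}}

Write $k=j+1$ and $\delta=\eta+2hL^{-9/10}\log L$. Let $A$ be the event that $x_{i,1}\le\mu_k-H-\delta$ for all $i\le j$. Since $H\delta=O(L^{-1/15}\log L)\to0$, the probability of $A$ is asymptotic to the product in the lemma.

Let $F$ be the event that
\begin{align}
\hat\mu_k(n)&\ge\mu_k-H/4&&\text{for all }n\ge1,\label{eq:F1}\\
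\hat\mu_k(n)&\ge\mu_k-\eta&&\text{for all }n\ge M,\label{eq:F2}\\
\hat\mu_k(n)+b_{t_0}/\sqrt n&\ge\mu_k-h/2&&\text{for all }n<M.\label{eq:F3}
\end{align}
The first condition holds with probability tending to one, because $H\to\infty$ and $\inf_n\hat\mu_k(n)$ is almost surely finite. The second follows from $G$. If $c=0$, then $h=H$ and the third follows from the first. If $c>0$, the third fails with probability at most $MQ(cL^{9/20}/\sigma_k)\to0$. The event $F$ concerns only arm $k$ and is independent of $A$. Thus $\PP(A\cap F)\sim\PP(A)$.

Fix a reward array in $A\cap F$ and an arm $i\le j$. The conditional probability that this arm is pulled a second time by time $T$ is
\begin{equation}\label{eq:hazard}
\EE'\sum_{t=K}^{T-1}p_i^t\,\II(n_i^t=1).
\end{equation}
While $n_i^t=1$, we have $B_i^t\le\mu_k-H-\delta+b_t\le\mu_k-h-\delta$. We use $p_i^t=p_k^te^{-\beta_t(B_k^t-B_i^t)}$ and divide the sum into three parts.

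For $t<t_0$ and large $T$, we have $b_t\le L^{-1/20}b_T\le H/4$. By Eq.~\eqref{eq:F1}, $B_k^t-B_i^t\ge H/2$. The second condition in Eq.~\eqref{eq:floor} then gives $p_i^t\le t^{-\omega}$ with $\omega=\omega(T)\to\infty$. Since $t\ge2$, these terms sum to $o(1)$.

For $t\ge t_0$ with arm $k$ mature, Eq.~\eqref{eq:F2} gives $B_k^t-B_i^t\ge h+\delta-\eta$. The first condition in Eq.~\eqref{eq:floor} yields
\[
p_i^t\le t^{-1-(\delta-\eta)/h}\le t^{-1}L^{-2},
\]
and these terms sum to at most $1/L$.

For $t\ge t_0$ with arm $k$ immature, Eq.~\eqref{eq:F3} gives $B_k^t-B_i^t\ge h/2$, so $p_i^t\le t_0^{-1/2}p_k^t$. By Eq.~\eqref{eq:count}, these terms contribute at most $Mt_0^{-1/2}=o(1)$.

Hence Eq.~\eqref{eq:hazard} is $o(1)$ uniformly on $A\cap F$. A union bound over $i\le j$ proves the lemma.

\section{Minimizing the Error Probability}\label{app:min}

\subsection{The Case $c=0$}

Put $z=d+L/(\beta\sigma)$, which ranges over $(d,\infty)$. Then
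\[
\Psi_T(\beta)=\kappa e^{-dL/(z-d)}+Q(z).
\]
The first term increases with $z$, and the second decreases. Let $z_0>d$ solve $z_0^2(z_0-d)=2dL=\lambda^3$. Expanding the root gives
\begin{equation}\label{eq:z0}
z_0=\lambda+\frac d3+\frac{d^2}{9\lambda}+O(\lambda^{-2}),\qquad
\frac{z_0^2}{2}=\frac{\lambda^2}{2}+\frac{d\lambda}{3}+\frac{d^2}{6}+o(1).
\end{equation}
Write $z=z_0+u/z_0$ and $a=1/(\sqrt{2\pi}z_0)$. Uniformly for $|u|\le\log z_0$, we have $dL/(z-d)=z_0^2/2-u/2+o(1)$ and $z^2/2=z_0^2/2+u+o(1)$. Therefore, term by term,
\begin{equation}\label{eq:local}
\Psi_T(\beta)=(1+o(1))\,e^{-z_0^2/2}\big(\kappa e^{u/2}+ae^{-u}\big).
\end{equation}
The bracket is smallest at $u_*=\frac23\log(2a/\kappa)$, which lies in this range for large $T$. Its minimum is $3(\kappa^2a/4)^{1/3}$, of which the first term supplies two thirds. By Eq.~\eqref{eq:z0}, the corresponding value of $\Psi_T$ is asymptotic to $f(T)$.

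For $|u|>\log z_0$, monotonicity shows that one of the two terms of $\Psi_T$ is at least a constant times $e^{-z_0^2/2}$, which is much larger than $f(T)$. This proves Eq.~\eqref{eq:P2}.

For large $T$, the first term of $\Psi_T(\beta_T^*)$ equals $2f(T)/3$. By monotonicity and Eq.~\eqref{eq:local}, this corresponds to $u=u_*+o(1)$, which proves Eq.~\eqref{eq:P1}.

\subsection{The Case $c>0$}

Suppose that $\beta\Delta=y(L)+o(\sqrt L)$. The argument of $Q$ in Eq.~\eqref{eq:P3} is
\[
z=\sqrt{2\rho L}+d+\frac{dL}{\beta\Delta}=\sqrt{2\rho L}+D-\frac{2dD}{\rho\sqrt{2\rho L}}+o(L^{-1/2}).
\]
Hence $z^2/2=y(L)+D^2/2-2dD/\rho+o(1)$, and Eq.~\eqref{eq:Q} gives Eq.~\eqref{eq:P3}. At $\beta=\beta_T^*$, the thermal term is $\kappa e^{-y(L)-L^{1/4}}=o(f(T))$, so Eq.~\eqref{eq:P1} follows as well.

\end{document}
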